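\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CS}{\mathit{CS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tup}[1]{\left\langle #1\right\rangle}

\title{Optimal Coalition Structures in Planar and Sparse Graph Games:\\ Simpler Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{Weighted Graph Game (WGG)}, a team of vertices earns the total weight of the edges it spans, and weights may have either sign. Bachrach, Kohli, Kolmogorov and Zadimoghaddam showed that finding the best partition into teams is NP-hard on planar graphs, but that it can be approximated within a constant factor on planar, minor-free and bounded degree graphs.

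We give simpler proofs of both parts of this result. Our reduction replaces each vertex by a fan, and each edge by one positive and one negative edge. It produces planar graphs with weights $\pm1$ and maximum degree at most $11$. Our algorithm colors the graph greedily and lets each vertex of one color class join its best neighbor. It runs in linear time and recovers the original factors: $18$ for planar graphs, $O(h^2\log h)$ for graphs excluding an $h$-vertex minor, and $O(k^2)$ for treewidth $k$. It needs neither the Four Color Theorem nor a decomposition into forests.
\end{abstract}

\section{Introduction}

Suppose that a group of agents must be divided into teams. Certain pairs add value when they are teammates, other pairs destroy value, and the remaining pairs have no effect on each other. If the interactions form a sparse network, for example one that can be drawn in the plane, how close can we come to the best division?

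Cooperative game theory calls such a division a \emph{coalition structure}, and the \emph{Weighted Graph Games (WGGs)} of Deng and Papadimitriou~\cite{DP} describe exactly these pairwise effects. Bachrach, Kohli, Kolmogorov and Zadimoghaddam~\cite{BKKZ} answered the question in two parts. Exact optimization is NP-hard on planar graphs, as Voice, Polukarov and Jennings~\cite{VPJ} showed independently. On the other hand, a constant fraction of the optimum can be found efficiently on planar graphs and several other sparse families.

The hardness proof in~\cite{BKKZ} simulates each edge of an Independent Set instance by a chain of three six-vertex gadgets, and analyzes the partitions of these gadgets case by case. The planar algorithm splits the positive edges into forests using a constructive form of the Nash-Williams Theorem, splits the forests into stars, and splits the stars using the Four Color Theorem.

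\emph{Our contribution}: We prove both parts without this machinery. In our reduction (Theorem~\ref{thm:hard}), an edge is simulated by just two edges, of weights $+1$ and $-1$, and correctness comes down to counting runs in a path. Our algorithm (Theorem~\ref{thm:approx}) does not decompose the edge set. It keeps one heaviest positive edge at each vertex, and a single inequality shows that these edges carry enough weight. The same argument gives the factors of~\cite{BKKZ} for planar graphs, minor-free graphs and graphs of treewidth $k$, as well as a constant factor for bounded degree. The sharper bounds of~\cite{BKKZ} in terms of the positive degree follow from known matching arguments, which we include for completeness. We do not revisit their results on general graphs or on exact algorithms.

Our aim is simplicity rather than the best possible factor. Section~\ref{sec:related} describes the ideas we borrow, and explains how a result from graph theory gives better factors.

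{\bf Preliminaries:}
All input graphs are finite and simple. For a graph $G=\tup{V,E}$ and a set $S\subseteq V$, let $E_S$ be the set of edges with both ends in $S$. We write $d(u)$ for the degree of $u$, and $\alpha(G)$ for the largest size of an independent set. Numerical functions on vertices or edges are extended to sets by summation.

\begin{definition}
A \emph{WGG} is given by a graph $G=\tup{V,E}$ and weights $w:E\to\mathbb{Q}$. A \emph{coalition} $C\subseteq V$ has value $v(C)=w(E_C)$. A \emph{coalition structure} $\CS$ is a partition of $V$ into coalitions, and has value $v(\CS)=\sum_{C\in\CS}v(C)$.
\end{definition}

Given a coalition structure, we call an edge \emph{internal} if its ends lie in the same coalition. The \emph{contribution} of a set of edges is the total weight of its internal edges. Let $\OPT$ be the largest value of a coalition structure, and let $E^+$ be the set of edges of positive weight, so that $\OPT\le w(E^+)$. A \emph{$\rho$-approximation} returns a structure of value at least $\OPT/\rho$. In running times, an addition or comparison of weights counts as one step.

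\section{Finding the Optimal Coalition Structure}

We begin with the decision problem, and then turn to approximation.

\begin{definition}[OPT-CS-WGG]
The input is a WGG and a number $r\in\mathbb{Q}$. The question is whether $\OPT\ge r$.
\end{definition}

\subsection{Hardness for Planar Graphs}

\begin{theorem}\label{thm:hard}
OPT-CS-WGG is NP-complete on planar graphs, even if all weights are $\pm1$ and the maximum degree is at most $11$.
\end{theorem}

The proof uses one gadget. A \emph{fan with $\ell$ ports} consists of a path on $2\ell-1$ vertices, called the \emph{rim}, and a \emph{hub} that is joined to every rim vertex by a \emph{spoke}. Rim edges have weight $-1$ and spokes have weight $+1$. The $\ell$ rim vertices in odd positions are the \emph{ports}, and the other $\ell-1$ are the \emph{spacers}.

\begin{lemma}\label{lem:fan}
In any coalition structure, a fan with $\ell$ ports contributes at most $\ell$. If it contributes exactly $\ell$, then all its ports lie in the coalition of its hub.
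\end{lemma}

\begin{proof}
Divide the rim vertices in the hub's coalition into maximal runs of consecutive vertices. A run of $j$ vertices has $j$ internal spokes and $j-1$ internal rim edges, so it contributes $1$. All other internal edges of the fan are negative. Hence the fan contributes at most the number of runs. Consecutive runs are separated by at least one vertex, so a path on $2\ell-1$ vertices holds at most $\ell$ runs, and it holds $\ell$ only if the runs are exactly the ports.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.85]
\foreach \s in {-1,1}{
  \foreach \y in {-1.8,-1.2,-0.6,0,0.6,1.2,1.8}{\draw (3.4*\s,0)--(1.2*\s,\y);}
  \draw[dashed] (1.2*\s,-1.8)--(1.2*\s,1.8);
  \draw (1.2*\s,-0.6)--(0.4*\s,-1.0);
  \draw[dashed] (1.2*\s,-1.8)--(0.4*\s,-2.2);
}
\draw[very thick] (-1.2,1.8)--node[above]{$+1$}(1.2,1.8);
\draw[very thick,dashed] (-1.2,0.6)--node[above]{$-1$}(1.2,0.6);
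\foreach \s in {-1,1}{
  \foreach \y in {-1.8,-0.6,0.6,1.8}{\fill (1.2*\s,\y) circle (3pt);}
  \foreach \y in {-1.2,0,1.2}{\draw[fill=white] (1.2*\s,\y) circle (3pt);}
}
\node[circle,draw,fill=white,inner sep=2pt] at (-3.4,0) {$u$};
\node[circle,draw,fill=white,inner sep=2pt] at (3.4,0) {$x$};
\end{tikzpicture}
\caption{The fans of adjacent vertices $u,x$ of degree two, with the links of $ux$ in bold. Ports are black and spacers are white. Solid edges have weight $+1$ and dashed edges have weight $-1$.}
\label{fig:fan}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A partition is a certificate, so the problem is in NP. We reduce from Independent Set, which (like its complementary problem, Vertex Cover) is NP-complete on planar graphs of maximum degree at most three~\cite{GJ}. Let $G=\tup{V,E}$ be such a graph, drawn in the plane, with $n$ vertices and $m$ edges. We may assume that no vertex is isolated.

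Replace each edge by two \emph{links} drawn side by side, of weights $+1$ and $-1$. Then make each vertex $u$ the hub of a fan with $2d(u)$ ports, and move the ends of its $2d(u)$ links from $u$ to these ports, one to each, in their cyclic order (Figure~\ref{fig:fan}). The resulting graph $G'$ is planar: draw the rim along a small circle around $u$, with the ports at the points where the links meet the circle, and draw the spokes inside. It is also simple, has maximum degree at most $11$, and can be built in polynomial time. It suffices to prove that
\[
\OPT(G')=5m-n+\alpha(G).
\]

\emph{Upper bound.} Fix a coalition structure, and let $S$ be the set of vertices $u\in V$ whose fans contribute $2d(u)$. By Lemma~\ref{lem:fan} and integrality, the fan of any other $u$ contributes at most $2d(u)-1$. So the fans contribute at most $4m-n+|S|$ in total.

The two links of an edge $ux$ together contribute at most $1$. If $u,x\in S$, then by Lemma~\ref{lem:fan} both links run from the coalition of $u$ to the coalition of $x$. Either both are internal or neither is, so together they contribute $0$. The value of the structure is therefore at most $5m-n+|S|-|E_S|$. Finally, $|S|-|E_S|\le\alpha(G)$, since removing from $S$ one end of each edge of $E_S$ leaves an independent set.

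\emph{Lower bound.} Let $S$ be a maximum independent set of $G$. Group each $u\in S$ with its ports. Group each $u\in V\setminus S$ with its spacers, and leave its ports as singletons. This makes $4m-n+|S|$ spokes internal. Since $S$ is independent, every link has an end that is a singleton. For each positive link, move one such end into the coalition of the other end. Links share no ends, so these moves do not interfere, and all $m$ positive links become internal. Every negative link still has a singleton end. No rim edge is internal, because no coalition contains both a port and a spacer. The value is thus $5m-n+|S|$.
\end{proof}

\subsection{Constant Factor Approximation for Planar Graphs}

The only property of planar graphs that we use is a bound on the number of edges.

\begin{definition}
Let $c$ be a positive integer. A graph $G=\tup{V,E}$ is \emph{$c$-sparse} if $|E_S|<c|S|$ for every nonempty $S\subseteq V$.
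\end{definition}

By Euler's formula, planar graphs are $3$-sparse.

If a vertex $u$ meets a positive edge, fix a heaviest one. Let $\mu(u)$ be its weight, and call its other end the \emph{favorite} of $u$. Otherwise set $\mu(u)=0$. We first show that the vertices of an independent set can all join their favorites at once.

\begin{lemma}\label{lem:join}
If $A$ is an independent set of $G$, then a coalition structure of value $\mu(A)$ can be found in linear time.
\end{lemma}

\begin{proof}
The favorite of a vertex of $A$ lies outside $A$. For each $x\notin A$, form a coalition from $x$ and the vertices of $A$ whose favorite is $x$. Leave the remaining vertices of $A$ as singletons. As $A$ is independent, the internal edges are exactly the edges from vertices of $A$ to their favorites.
\end{proof}

Next we show that in a sparse graph the favorites account for much of the positive weight.

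\begin{lemma}\label{lem:weight}
If $G$ is $c$-sparse, then $w(E^+)\le c\,\mu(V)$.
\end{lemma}

\begin{proof}
For $t\ge0$, every edge of weight greater than $t$ has both ends in $V_t=\{u:\mu(u)>t\}$, so there are at most $c|V_t|$ such edges. Hence
\[
w(E^+)=\int_0^\infty\bigl|\{e:w(e)>t\}\bigr|\,dt\;\le\;c\int_0^\infty|V_t|\,dt=c\,\mu(V).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:approx}
There is a deterministic $O(|V|+|E|)$-time algorithm that, on any $c$-sparse WGG, finds a coalition structure of value at least $w(E^+)/(2c^2)$. It does not need to know $c$. In particular, it is an $18$-approximation on planar graphs.
\end{theorem}

\begin{proof}
Repeatedly remove a vertex of minimum degree, and then color the vertices greedily in the reverse order. This standard procedure takes linear time~\cite{MB}. Every nonempty subgraph has average degree less than $2c$, so each vertex has at most $2c-1$ colored neighbors when its turn comes. We obtain a proper coloring with at most $2c$ colors.

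Apply Lemma~\ref{lem:join} to the color class $A$ that maximizes $\mu(A)$. By Lemma~\ref{lem:weight}, the resulting value is
\[
\mu(A)\ge\frac{\mu(V)}{2c}\ge\frac{w(E^+)}{2c^2}.\qedhere
\]
\end{proof}

Given any proper coloring with $q$ colors, the same proof yields the factor $cq$. So if one does invoke the Four Color Theorem, in its quadratic-time form~\cite{RSST}, the planar factor drops to $12$.

\subsection{Minor Free Graphs}

Excluding a minor also forces sparsity. Kostochka~\cite{Kos} and Thomason~\cite{Tho} proved that there is an absolute constant $\gamma$ such that, for $h\ge2$, every $s$-vertex graph with no $K_h$ minor has at most $\gamma sh\sqrt{\log h}$ edges. This edge bound is used in~\cite{BKKZ} as well.

\begin{corollary}
Let $H$ be a graph on $h\ge2$ vertices. On $H$-minor-free graphs, the algorithm of Theorem~\ref{thm:approx} is an $O(h^2\log h)$-approximation.
\end{corollary}

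\begin{proof}
No subgraph of an $H$-minor-free graph has a $K_h$ minor. The graph is therefore $c$-sparse for $c=\lfloor\gamma h\sqrt{\log h}\rfloor+1$.
\end{proof}

\subsection{Bounded Degree Graphs}

A graph of maximum degree $D\ge1$ is $D$-sparse, so Theorem~\ref{thm:approx} already gives a constant factor for bounded degree. Sharper bounds hold in terms of the maximum degree $\Delta\ge1$ of the graph $G^+=\tup{V,E^+}$. In~\cite{BKKZ} these are a factor of $\Delta+1$ in polynomial time, and a factor of $(2+\epsilon)\Delta$ in expected time $O(|E|\log\Delta/\epsilon)$. Both rest on the fact that a matching $M$ gives a structure of value $w(M)$, whose coalitions are the matched pairs and singletons.

For the first bound, the argument of~\cite{BKKZ} is already short, and we leave it unchanged. By the constructive form of Vizing's Theorem~\cite{MG}, the edges of $G^+$ can be split into $\Delta+1$ matchings in polynomial time. The heaviest of them weighs at least $w(E^+)/(\Delta+1)$.

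For the second bound, the randomized edge coloring of~\cite{BKKZ} can be replaced by the path growing algorithm of Drake and Hougardy~\cite{DH}. Start at a non-isolated vertex $u$ of $G^+$, select a heaviest remaining edge $ux$ at $u$, delete $u$, and continue from $x$. When the current vertex has no edges left, start again elsewhere, until no edges remain. The selected edges form vertex-disjoint paths. Each deletion removes at most $\Delta$ edges, none heavier than the one selected, so the paths weigh at least $w(E^+)/\Delta$. Taking alternate edges splits the paths into two matchings, and the heavier one is a $2\Delta$-approximation. This algorithm is deterministic and uses linear time and space.

\subsection{Treewidth Based Approximations}

The last application needs neither a tree decomposition nor the value of the treewidth, which may grow with the input.

\begin{corollary}
On graphs of treewidth $k\ge1$, the algorithm of Theorem~\ref{thm:approx} is a $2k^2$-approximation.
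\end{corollary}

\begin{proof}
A graph of treewidth $k$ is a subgraph of a $k$-tree. In the order in which the $k$-tree is built, each vertex has at most $k$ earlier neighbors. A nonempty set $S$ thus spans at most $k(|S|-1)$ edges, so the graph is $k$-sparse.
\end{proof}

\section{Conclusions and Related Work}\label{sec:related}

We have derived the planar hardness of OPT-CS-WGG from a count of runs in a path, and the approximation guarantees for sparse graphs from a greedy coloring and one inequality.

The earlier reduction closest to ours is the one in Appendix~I of~\cite{BKKZ}. We take from it the choice of planar Independent Set, and the idea of a hub with positive spokes to a negative rim, whose two alternating patterns encode the state of a vertex. There the rim is a cycle, consecutive edges share their attachment points, and large weights enforce the intended patterns. We open the cycle into a path, so that one pattern is automatically worth one more than the other, and we give each edge its own ports. A pair of canceling links can then replace the whole edge gadget, and no large weights are needed.

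Voice, Polukarov and Jennings~\cite{VPJ} reduce from 3-SAT, producing a planar instance of quadratic size. Guo and Zhang~\cite{GZ} recently applied this hardness result to planar spin systems, and refer to~\cite{BKKZ} for a shorter proof. They obtain hardness for weights $\pm1$ by a further reduction from the instances of~\cite{VPJ} (see \cite[Proposition~10]{GZ}). The restriction to unit weights in Theorem~\ref{thm:hard} is therefore known, although here it requires no additional step.

On the algorithmic side, the comparison with $w(E^+)$ and the use of a coloring to make the leaves of a star independent both come from~\cite{BKKZ}. What changes is that we do not cover all the positive edges by stars. Lemma~\ref{lem:weight} replaces the cover, using the summation over weight thresholds that is familiar from the analysis of greedy algorithms.

Covers of this kind were studied in graph theory by Axenovich, D\"orr, Rollin and Ueckerdt~\cite{ADRU}, who also split stars by the colors of their leaves. By a separate inductive edge coloring, which maintains a set of reserved colors at each vertex, they show that the edges of a $d$-degenerate graph can be covered by $2d$ forests whose components are induced stars~\cite[Theorem~7]{ADRU}. Combined with the averaging argument of~\cite{BKKZ}, this gives better factors than ours: $10$ for planar graphs, $O(h\sqrt{\log h})$ for an excluded $h$-vertex minor, and $2k$ for treewidth $k$.

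The problem is also closely related to Correlation Clustering~\cite{BBC}. The \emph{disagreement} of a structure is the total absolute weight of its internal negative edges and its non-internal positive edges, which equals $w(E^+)-v(\CS)$. For every fixed $\epsilon>0$, Klein, Mathieu and Zhou~\cite{KMZ} minimize disagreement on planar graphs within a factor of $1+\epsilon$ in polynomial time. On these graphs $w(E^+)\le18\,\OPT$, by~\cite{BKKZ} or by Theorem~\ref{thm:approx}. Their output therefore has value at least
\[
w(E^+)-(1+\epsilon)\bigl(w(E^+)-\OPT\bigr)\ge(1-17\epsilon)\,\OPT.
\]
Together, these known results give the polynomial-time approximation scheme for planar WGGs that was asked for in~\cite{BKKZ}.

Our proofs suggest two questions. First, the degree bound $11$ is just what the construction yields, and we have not tried to reduce it. What is the smallest degree at which the planar problem with weights $\pm1$ is hard? Second, what is the smallest constant $\rho$ such that $w(E^+)\le\rho\cdot\OPT$ in every planar WGG?

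\begin{thebibliography}{99}

\bibitem{ADRU}
M.~Axenovich, P.~D\"orr, J.~Rollin and T.~Ueckerdt.
Induced and weak induced arboricities.
\emph{Discrete Mathematics} 342, 2019. arXiv:1803.02152.

\bibitem{BKKZ}
Y.~Bachrach, P.~Kohli, V.~Kolmogorov and M.~Zadimoghaddam.
Optimal coalition structures in cooperative graph games.
arXiv:1108.5248. Short version in \emph{AAAI}, 2013.

\bibitem{BBC}
N.~Bansal, A.~Blum and S.~Chawla.
Correlation clustering.
\emph{Machine Learning} 56, 2004.

\bibitem{DP}
X.~Deng and C.~H. Papadimitriou.
On the complexity of cooperative solution concepts.
\emph{Mathematics of Operations Research} 19, 1994.

\bibitem{DH}
D.~E. Drake and S.~Hougardy.
A simple approximation algorithm for the weighted matching problem.
\emph{Information Processing Letters} 85, 2003.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
The rectilinear Steiner tree problem is NP-complete.
\emph{SIAM Journal on Applied Mathematics} 32, 1977.

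\bibitem{GZ}
H.~Guo and X.~Zhang.
Approximating spin systems on planar graphs.
arXiv:2608.06172, 2026.

\bibitem{KMZ}
P.~N. Klein, C.~Mathieu and H.~Zhou.
Correlation clustering and two-edge-connected augmentation for planar graphs.
In \emph{STACS}, LIPIcs 30, pages 554--567, 2015.

\bibitem{Kos}
A.~V. Kostochka.
Lower bound of the Hadwiger number of graphs by their average degree.
\emph{Combinatorica} 4, 1984.

\bibitem{MB}
D.~W. Matula and L.~L. Beck.
Smallest-last ordering and clustering and graph coloring algorithms.
\emph{Journal of the ACM} 30, 1983.

\bibitem{MG}
J.~Misra and D.~Gries.
A constructive proof of Vizing's theorem.
\emph{Information Processing Letters} 41, 1992.

\bibitem{RSST}
N.~Robertson, D.~P. Sanders, P.~Seymour and R.~Thomas.
Efficiently four-coloring planar graphs.
In \emph{STOC}, 1996.

\bibitem{Tho}
A.~Thomason.
An extremal function for contractions of graphs.
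\emph{Mathematical Proceedings of the Cambridge Philosophical Society} 95, 1984.

\bibitem{VPJ}
T.~Voice, M.~Polukarov and N.~R. Jennings.
Coalition structure generation over graphs.
\emph{Journal of Artificial Intelligence Research} 45, 2012. Earlier version: arXiv:1102.1747.

\end{thebibliography}

\end{document}
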